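\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem*{Asymptotics}{Asymptotics}
\newtheorem{Example}{Example}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\title{Error behavior of least squares with a H\"older seminorm\\[1ex]
\normalsize Minimax rates on the line without a Donsker condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider nonparametric regression with Gaussian errors, and measure complexity by the H\"older seminorm of order $s\in(0,1]$. On an interval and for $s<1/2$, entropy methods bound the empirical error of least squares by $n^{-s/2}$, while the minimax rate is $n^{-s/(2s+1)}$. We show that least squares over the H\"older ball attains the minimax rate. More generally, it is minimax up to a universal constant for every design on the line and every concave modulus of continuity. Next, for a regular design, $s<1/2$ and a range of sufficiently small tuning parameters, we find the exact orders of the error, the seminorm and the trade-off of the estimator penalized by the squared seminorm. The error is of smaller order than the trade-off. Finally, for a uniform random design in dimension at least five, we show that no deterministic tuning parameter gives the minimax rate, whatever $s\in(0,1]$.
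\end{abstract}

\section{Introduction}\label{S:Intro}

Suppose that we observe
\[
Y_i=f^0(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
where $n\ge2$ and $x_1,\dots,x_n$ are distinct points of a metric space $(\mathcal X,\rho)$. Unless stated otherwise, the errors are independent and standard Gaussian. We identify a function $f$ with the vector of its values $f_i=f(x_i)$, write $\|f\|_n^2:=\sum_if_i^2/n$, and use the seminorm
\[
\I(f):=\max_{i\ne j}\frac{|f_i-f_j|}{\rho(x_i,x_j)} .
\]
This is the smallest Lipschitz constant of an extension of $f$ to $\mathcal X$. For $\rho(x,y)=|x-y|^s$ it is the H\"older seminorm of order $s$. We study the penalized and the constrained least squares estimators
\begin{equation}\label{eq:est}
\hat f:=\argmin_f\big\{\|Y-f\|_n^2+\lambda^2\I^2(f)\big\},\qquad
\hat f_M:=\argmin_{\I(f)\le M}\|Y-f\|_n^2 .
\end{equation}
Note that $\hat f=\hat f_M$ for $M=\I(\hat f)$.

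Extending the approach of Chatterjee (2014), Muro and van de Geer (2015) prove for any seminorm that the trade-off
\[
\tau^2(\hat f):=\|\hat f-f^0\|_n^2+\lambda^2\I^2(\hat f)
\]
concentrates. Under an entropy condition with exponent $\alpha<2$ and for suitable $\lambda$, they show that $\tau(\hat f)$ is of the order of the minimax rate $n^{-1/(2+\alpha)}$. They point out that this gives no lower bound for the error or for $\I(\hat f)$ separately. The H\"older seminorm on $[0,1]^d$ has $\alpha=d/s$, so on the line their condition requires $s>1/2$.

The restriction $\alpha<2$ defines the Donsker regime. For $\alpha>2$, Birg\'e and Massart (1993) obtain the slower rate $n^{-1/(2\alpha)}$, and they show with specially constructed classes that entropy conditions alone cannot give a better exponent. Least squares is now known to be suboptimal for some natural classes. Examples are convex functions in dimension at least five (Kur et al., 2024) and Lipschitz functions in dimension at least two (arXiv:2612.35456). Its variance is always bounded by a multiple of the minimax risk, so any loss comes from bias (Kur et al., 2023). It is optimal, up to logarithms, for multivariate isotonic regression and for classes of sets (Han et al., 2019; Han, 2021), where the empirical process is smaller than the entropy bound suggests. It is also optimal for hyperrectangles, where it acts coordinatewise (Prasadan and Neykov, 2024). As far as we know, its rate for the H\"older ball on an interval with $s<1/2$ has not been determined.

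A better empirical process bound cannot settle this case. For $x_i=i/n$, the vector with entries $n^{-s}\mathrm{sign}(\epsilon_i)/2$ has seminorm at most one and norm $n^{-s}/2$, and its empirical inner product with the noise is of order $n^{-s}$. The usual basic inequality therefore stops at the rate $n^{-s/2}$.

Our aim is to analyze the error directly. Theorem \ref{Th:minimax} shows that on the line $\hat f_M$ is minimax up to a universal constant, for every design and every concave modulus. Theorem \ref{Th:pen} gives two-sided bounds for the penalized estimator under a regular design. Theorem \ref{Th:dim} shows that optimality fails in high dimension. Optimality is thus not decided by $\alpha$: for $\alpha=5$ it holds when $(d,s)=(1,1/5)$ and fails when $(d,s)=(5,1)$.

The main tool is a new basic inequality, in which the error $\hat f_M-f^0$ is replaced by a nearby step function with few steps. It rests on two known facts. The dual of $\I$ is a transport cost, as used for Lipschitz classifiers by von Luxburg and Bousquet (2004). On the line, optimal plans for concave costs can be chosen without crossings (McCann, 1999). Holroyd et al.\ (2022) use this structure to bound edge lengths in random matchings.

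We write $\langle u,v\rangle$ and $\|u\|$ for the Euclidean inner product and norm, $\langle u,v\rangle_n:=\langle u,v\rangle/n$, $\bar u:=\sum_iu_i/n$ and $\rho_{ij}:=\rho(x_i,x_j)$. An \emph{interval} of indices is a set of consecutive integers. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. The positive constants $c$ and $C$ may change from line to line and depend at most on $s$ and $d$.

\subsection{Organization of the paper}

Section \ref{Ss:main} states the three theorems. Examples follow in section \ref{Ss:ex}, and section \ref{Ss:concl} discusses what remains open. The proofs are in section \ref{S:Proofs}. The standard results that they use are listed in the appendix.

\section{Behavior of the error}

\subsection{Main results}\label{Ss:main}

\begin{Condition}\label{C:line}
The design points $x_1<\dots<x_n$ are real, and $\rho(x,y)=\omega(|x-y|)$, where $\omega$ is concave and nondecreasing on $[0,\infty)$ and vanishes only at $0$.
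\end{Condition}

For $M\ge0$, define the nonrandom quantity
\[
R_M^2:=\frac1n\min_{\mathcal C}\Big\{|\mathcal C|+M^2\sum_{i=1}^n\rho(x_i,\mathcal C)^2\Big\},
\]
where $\mathcal C$ ranges over the nonempty sets of design points.

\begin{Theorem}\label{Th:minimax}
Assume Condition \ref{C:line}. If $\I(f^0)\le M$, then
\begin{equation}\label{eq:upper}
\E\sup_{\I(f^0)\le M'\le M}\|\hat f_{M'}-f^0\|_n^2\le 282\,R_M^2 .
\end{equation}
For this bound it suffices that the errors are independent and centered, with variances at most one. For standard Gaussian errors, there is a universal constant $c>0$ such that every estimator $\tilde f$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\I(f^0)\le M}\E\|\tilde f-f^0\|_n^2\ge c\,R_M^2 .
\end{equation}
\end{Theorem}

\begin{Asymptotics}
Let the design lie in $[0,1]$. Cut $[0,1]$ into $K$ equal parts and put into $\mathcal C$ one design point from each part that contains any. This gives
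\begin{equation}\label{eq:RM}
R_M^2\le \min_{K\ge1}\big\{K/n+M^2\omega^2(1/K)\big\}.
\end{equation}
For $\omega(t)=t^s$ and fixed $M\ge\I(f^0)$, the risk of $\hat f_M$ is therefore $\mathcal O(n^{-2s/(2s+1)})$ for every $s\in(0,1]$, uniformly over designs. There is no logarithmic factor at $s=1/2$.
\end{Asymptotics}

\begin{Remark}
Because of the supremum, \eqref{eq:upper} also controls the penalized estimator, with any data-dependent $\lambda$, on the event $\I(f^0)\le\I(\hat f)\le M$.
\end{Remark}

The next condition ensures that an event of this form has high probability. Both $f^0$ and $\lambda$ may depend on $n$.

\begin{Condition}\label{C:tuning}
We have $x_i=i/n$ and $\rho(x,y)=|x-y|^s$ for a fixed $s\in(0,1/2)$. The tuning parameter is nonrandom, with
\[
n^s\lambda\to\infty\qquad\text{and}\qquad M_\lambda:=\frac{1}{n^s\lambda^2}\ge 6\max\{1,\I(f^0)\}.
\]
\end{Condition}

\begin{Theorem}\label{Th:pen}
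Assume Condition \ref{C:tuning}. With probability tending to one,
\[
\I(\hat f)\asymp M_\lambda,\qquad \tau(\hat f)\asymp (n^s\lambda)^{-1},\qquad
\|\hat f-f^0\|_n\asymp (n^s\lambda)^{-\frac{2}{2s+1}},
\]
where the constants depend only on $s$.
\end{Theorem}

\begin{Remark}
The lower bound on the error holds for every $f^0$ allowed by Condition \ref{C:tuning}, and not only in the worst case. The error is of order $\tau(\hat f)^{2/(2s+1)}$, which is negligible compared with $\tau(\hat f)$.
\end{Remark}

The last theorem shows that some restriction on the dimension is needed.

\begin{Theorem}\label{Th:dim}
Let $0<s\le1$, $d>4-2s$ and $\rho(x,y)=|x-y|^s$, with the Euclidean distance. Let the design be i.i.d.\ uniform on $[0,1]^d$ and independent of the errors. For nonrandom $\lambda>0$, put $t:=\min\{1,n^{-s/d}/\lambda\}$. Then
\[
\sup_{f^0}\big(\E\|\hat f-f^0\|_n^2\big)^{1/2}\ \ge\ c\big\{t^2+(1+n^{1/d}t)^{-s}\big\}\ \ge\ c'\,n^{-\frac{2s}{d(2+s)}} .
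\]
The supremum is over the functions on $[0,1]^d$ with H\"older constant at most one, and $c,c'>0$ depend only on $s$ and $d$.
\end{Theorem}

For $d\ge5$, the last bound exceeds the minimax rate $n^{-s/(2s+d)}$ by a power of $n$. For $s=1$, it equals the upper bound that Green et al.\ (2021) obtain in these dimensions for Laplacian smoothing, which is a linear estimator.

\subsection{Examples}\label{Ss:ex}

\begin{Example}
Let $x_i=i/n$, $s<1/2$ and $\I(f^0)\le1$. For $\lambda^2=n^{-s}/6$, Theorem \ref{Th:pen} gives
\[
\I(\hat f)\asymp1,\qquad\tau(\hat f)\asymp n^{-s/2},\qquad\|\hat f-f^0\|_n\asymp n^{-\frac{s}{2s+1}} .
\]
The trade-off has the rate of Birg\'e and Massart, and the error has the minimax rate. The choice $\lambda\asymp n^{-s/(2s+1)}$, which is right for $s>1/2$, is now too small. It gives the slower rate $n^{-4s^2/(2s+1)^2}$.
\end{Example}

\begin{Example}
Let $\mathcal X=[0,1)^d$, and let $\rho(x,y)$ be the $s$-th power of the side of the smallest dyadic cube containing $x$ and $y$. Number the design so that every dyadic cube gives an interval of indices. For $i<j$, the distance $\rho_{ij}$ is then the largest of $\rho_{i,i+1},\dots,\rho_{j-1,j}$, and this implies \eqref{eq:quad} below. Lemma \ref{L:risk}, applied to the cubes of side $2^{-j}$, gives for $\I(f^0)\le M$
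\[
\E\|\hat f_M-f^0\|_n^2\le\min_{j\ge0}\big\{141\cdot2^{jd}/n+68M^22^{-2js}\big\}.
\]
For fixed $M$ this is $\mathcal O(n^{-2s/(2s+d)})$ in every dimension. The class contains the ordinary H\"older ball of radius $Md^{-s/2}$.
\end{Example}

\subsection{Conclusions}\label{Ss:concl}

For $s<1/2$ the estimator fits noise at the scale of the design, and this makes the trade-off large. On the line this fitting does not affect the rate of the error, because the active constraints that matter do not cross. In high dimension it produces a bias that tuning cannot remove without inflating the variance.

We have not determined whether some $\lambda$ gives the minimax rate for $d\in\{2,3,4\}$. Also, the optimal rate in Theorem \ref{Th:pen} requires an upper bound for $\I(f^0)$. If $\I(f^0)$ is bounded but no bound is known, letting $M_\lambda$ diverge slowly costs a factor $M_\lambda^{1/(2s+1)}$.

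\section{Proofs}\label{S:Proofs}

Each of the following three sections starts with the lemmas needed for one theorem and ends with its proof.

\subsection{Proof of Theorem \ref{Th:minimax}}

For the lemmas of this section we only need the inequalities of Kalmanson (1975):
\begin{equation}\label{eq:quad}
\rho_{ik}+\rho_{jl}\ge\max\{\rho_{ij}+\rho_{kl},\ \rho_{il}+\rho_{jk}\}\qquad\text{for all } i<j<k<l .
\end{equation}
Under Condition \ref{C:line}, they follow from the monotonicity and the concavity of $\omega$, respectively. An \emph{arc} is an ordered pair of indices, called its \emph{top} and its \emph{bottom}. Two arcs \emph{cross} if their sets of ends are $\{i,k\}$ and $\{j,l\}$ with $i<j<k<l$.

\begin{Lemma}\label{L:plan}
Assume \eqref{eq:quad} and let $M\ge0$. There are a set $E$ of arcs and weights $p_{ij}>0$ such that
\begin{equation}\label{eq:flow}
\langle Y-\hat f_M,g\rangle=\sum_{(i,j)\in E}p_{ij}(g_i-g_j)\qquad\text{for all }g\in\mathbb R^n .
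\end{equation}
Moreover, $\hat f_M(x_i)-\hat f_M(x_j)=M\rho_{ij}$ for $(i,j)\in E$, no index is both a top and a bottom, and no two arcs cross.
\end{Lemma}

\begin{proof}
Let $r=Y-\hat f_M$. As a projection, $\hat f_M$ maximizes $\langle r,f\rangle$ over $\{\I(f)\le M\}$. In particular $\sum_ir_i=0$. Among the optimal plans in Lemma \ref{L:KR}, choose one that minimizes $\sum p_{ij}|i-j|^{1/2}$, and let $E$ be its support. Then \eqref{eq:flow} holds, tops have $r_i>0$, and bottoms have $r_j<0$. Since $\langle r,\hat f_M\rangle=M\sum p_{ij}\rho_{ij}$, the constraint is tight on every arc.

Suppose that $(i,j)$ and $(i',j')$ cross. Move a small mass from these arcs to $(i,j')$ and $(i',j)$. The marginals are unchanged, and the cost does not increase by \eqref{eq:quad}. The secondary cost decreases, since $|i-j|^{1/2}$ satisfies \eqref{eq:quad} strictly. This contradicts the choice of the plan.
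\end{proof}

The next lemma is the basic inequality with a step function. It is deterministic.

\begin{Lemma}\label{L:step}
Assume \eqref{eq:quad}, let $\I(g)\le M$, and put $v:=\hat f_M-g$. Partition $\{1,\dots,n\}$ into $K$ intervals, called blocks. Let $u$ be constant on each block and $\beta$ monotone on each block, with $|v_i-u_i|\le\beta_i$ for all $i$. Then there is a vector $w$ with $|w_i|\le2\beta_i$ for all $i$, constant on each of at most $17K$ intervals that refine the blocks, such that
\[
\langle Y-\hat f_M,u+w\rangle\ge0 .
\]
\end{Lemma}

\begin{proof}
Take $E$ from Lemma \ref{L:plan}. On each arc $(i,j)$ we have $v_i\ge v_j$, and so
\begin{equation}\label{eq:slack}
u_j-u_i\le\beta_i+\beta_j .
\end{equation}
By \eqref{eq:flow}, it suffices to construct $w$ with $u_i+w_i\ge u_j+w_j$ on each arc.

Call an arc \emph{external} if it joins two different blocks, and \emph{internal} otherwise. Place the indices on a circle and view the arcs as chords. Since the chords do not cross, the following facts hold.
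\begin{enumerate}
\item[(a)] No external arc ends strictly between the two ends of an internal arc.
\item[(b)] List the indices outside a block $Q$ cyclically, starting just to the right of $Q$. If $i<i'$ in $Q$ are joined to $j$ and $j'$ outside $Q$, then $j'$ comes no later than $j$.
\item[(c)] At most $2K$ pairs of blocks are joined by an arc, since these pairs form an outerplanar graph.
\end{enumerate}

\emph{Construction.} Consider a joined pair of blocks $Q,Q'$, labelled so that $D:=u_{Q'}-u_Q\ge0$. Let $E_1$ consist of the arcs between them whose end in $Q$ has $\beta\ge D/2$. Let $E_2$ consist of the remaining arcs between them whose end in $Q'$ has $\beta\ge D/2$. Let $A_1\subset Q$ be the smallest interval containing the $Q$-ends of $E_1$, and $A_2\subset Q'$ the smallest interval containing the $Q'$-ends of $E_2$. We call these possibly empty intervals \emph{hulls}. By monotonicity, $\beta\ge D/2$ on both.

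Do this for all joined pairs, and mark the endpoints of all hulls. Each marked index is the end of an external arc, and by (c) there are at most $8K$ of them. By (b), two hulls share at most a common endpoint, and an external arc that ends in the interior of a hull belongs to the pair defining that hull. We may therefore set
\[
w_i:=\begin{cases}
2\beta_i&\text{if $i$ is a marked top},\\
-2\beta_i&\text{if $i$ is a marked bottom},\\
D&\text{if $i$ is interior to the hull $A_1$ of a pair},\\
-D&\text{if $i$ is interior to the hull $A_2$ of a pair},\\
0&\text{otherwise}.
\end{cases}
\]
Then $|w_i|\le2\beta_i$. The unmarked indices form at most $9K$ runs inside blocks, and $w$ is constant on each run. Together with the marked singletons, this gives at most $17K$ intervals.

\emph{Internal arcs.} Here $u_i=u_j$, and by (a) no marked index lies strictly between the ends. If both ends are unmarked, then $w_i=w_j$. If both are marked, then $w_i\ge0\ge w_j$. Suppose that one end $l$ is marked and the other end $l'$ is not. Either $w_{l'}=0$, or $l'$ is interior to a hull with endpoint $l$. In both cases $|w_{l'}|\le2\beta_l$, which gives $w_i\ge w_j$.

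\emph{External arcs.} Let the ends be $l\in Q$ and $l'\in Q'$, with the labelling above.

Suppose first that $l$ is the top. We need $w_l-w_{l'}\ge D$, and we have $w_l\ge0\ge w_{l'}$. By \eqref{eq:slack}, $\beta_l+\beta_{l'}\ge D$, so the arc is in $E_1$ or in $E_2$. In the first case $w_l\ge D$, and in the second $w_{l'}\le-D$.

Suppose next that $l'$ is the top. We need $w_l-w_{l'}\le D$. We have $w_l\le0$ unless $l$ is interior to $A_1$, where $w_l=D$. Likewise $w_{l'}\ge0$ unless $l'$ is interior to $A_2$, where $w_{l'}=-D$. The two exceptions cannot occur together. Indeed, if $l'$ is interior to $A_2$, then by (b) the index $l$ lies weakly between the $Q$-ends of two arcs of $E_2$. At these ends $\beta<D/2$, so $\beta_l<D/2$ and $l\notin A_1$.
\end{proof}

To control the noise against step functions, we use a classical stopping time argument (see L\'epingle, 1976).

\begin{Lemma}\label{L:skel}
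Let $S_0=0,S_1,\dots,S_n$ be a square integrable martingale. There is a random variable $V$ with $\E V=\E S_n^2$ such that, for all $m$ and all disjoint intervals $(a_1,b_1],\dots,(a_m,b_m]$,
\[
\sum_{l=1}^m|S_{b_l}-S_{a_l}|\le V+2m .
\]
\end{Lemma}

\begin{proof}
Let $T_0=0$, and let $T_{j+1}$ be the first $t>T_j$ with $|S_t-S_{T_j}|\ge1$, or $\infty$ if there is none. Put $V=\sum_j(S_{T_{j+1}\wedge n}-S_{T_j\wedge n})^2$. These increments are orthogonal, so $\E V=\E S_n^2$. Let $\tilde S_t=S_{T_j}$ for $T_j\le t<T_{j+1}$. Then $|S_t-\tilde S_t|<1$. All jumps of $\tilde S$ have size at least one, so its total variation is at most $V$.
\end{proof}

\begin{Lemma}\label{L:risk}
Assume \eqref{eq:quad}, and let the errors be independent and centered, with variances at most one. Take blocks $Q_1,\dots,Q_K$, indices $c_1,\dots,c_K$, and numbers $\delta_i$ that are monotone on each block and satisfy $\delta_i\ge\rho_{ic_k}$ for $i\in Q_k$. If $\I(f^0)\le M$, then
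\[
\E\sup_{\I(f^0)\le M'\le M}\|\hat f_{M'}-f^0\|^2\le141K+68M^2\sum_{i=1}^n\delta_i^2 .
\]
\end{Lemma}

\begin{proof}
Let $e=\hat f_{M'}-f^0$, $\beta=2M\delta$, and $u_i=e_{c_k}$ on $Q_k$. Then $|e_i-u_i|\le\beta_i$. Lemma \ref{L:step} with $g=f^0$ gives $\langle e,u+w\rangle\le\langle\epsilon,u+w\rangle$. Let $\Pi$ be the projection onto the vectors that are constant on blocks. Since $\|e-u-w\|\le3\|\beta\|$ and $\|u\|\le\|e\|+\|\beta\|$,
\[
\|e\|^2\le3\|e\|\|\beta\|+\|\Pi\epsilon\|(\|e\|+\|\beta\|)+\langle\epsilon,w\rangle .
\]
Using $2ab\le a^2+b^2$, we obtain
\begin{equation}\label{eq:path}
\|e\|^2\le5\|\Pi\epsilon\|^2+13\|\beta\|^2+2\langle\epsilon,w\rangle .
\end{equation}

Let $A$ be one of the intervals on which $w$ is constant, and let $b=\min_A\beta$, so that $|w|\le2b$ on $A$. If $b>0$, then
\[
b\sum_{i\in A}\epsilon_i=\int_0^1\sum_{i\in A:\ b/\beta_i>y}\beta_i\epsilon_i\ \mathrm dy .
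\]
The inner sums run over intervals, because $\beta$ is monotone on $A$. Hence $\sum_A\epsilon_iw_i\le2|\sum_{A'}\beta_i\epsilon_i|$ for some interval $A'\subset A$. Lemma \ref{L:skel} for $S_t=\sum_{i\le t}\beta_i\epsilon_i$ now gives $\langle\epsilon,w\rangle\le2V+68K$. Here $V$ does not depend on $M'$, and $\E V\le\|\beta\|^2$. Insert this into \eqref{eq:path} and use $\E\|\Pi\epsilon\|^2\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:minimax}]
Given $\mathcal C$, assign each design point to its nearest point of $\mathcal C$, and split each resulting cell at its center. This gives at most $2|\mathcal C|$ blocks, on each of which $\delta_i=\rho(x_i,\mathcal C)$ is monotone. Lemma \ref{L:risk} yields \eqref{eq:upper}.

For the lower bound, let $B(a,b)=M^2\sum_{i=a}^b\rho(x_i,\{x_a,x_b\})^2$. Start from $a_1=1$. Let $b_l\ge a_l$ be the largest index with $B(a_l,b_l)\le1$, put $a_{l+1}=b_l+1$, and stop when $b_m=n$. Taking for $\mathcal C$ the points $x_{a_l}$ and $x_{b_l}$, $l\le m$, shows that $nR_M^2\le3m$.

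For $l<m$, define
\[
\phi_l(x_i)=\frac M2\,\rho(x_i,\{x_{a_l},x_{a_{l+1}}\})\,\mathbf 1\{a_l\le i\le a_{l+1}\}.
\]
These vectors have disjoint supports, and $\|\phi_l\|>1/2$ by the maximality of $b_l$. Let $f=\sum_l\theta_l\phi_l$ with $|\theta_l|\le1$. If $i$ and $j$ lie in the same interval $[a_l,a_{l+1}]$, then $|f_i-f_j|\le M\rho_{ij}/2$. Otherwise $f_i=f_j=0$, or some $a_l$ lies between $i$ and $j$, and then $|f_i|,|f_j|\le M\rho_{ij}/2$. Thus $\I(f)\le M$. By Lemma \ref{L:box}, the minimax risk is at least $c(m-1)/n$. It is also at least $1/n$, since the class contains all constants. This proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{Th:pen}}

Comparing $\hat f$ in \eqref{eq:est} with $\hat f+yg$ and with $(1-y)\hat f$, and letting $y\downarrow0$, we find
\begin{equation}\label{eq:foc}
\langle Y-\hat f,g\rangle_n\le\lambda^2\I(\hat f)\I(g)\quad\text{for all $g$, with equality for }g=\hat f .
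\end{equation}
We also need a standard chaining bound.

\begin{Lemma}\label{L:chain}
Let the design lie in $[0,1]^d$, with $\rho(x,y)=|x-y|^s$ and $d>2s$. There is a $Cn^{-1/2}$-Lipschitz function $Z\ge0$ of $\epsilon$ such that $\E Z^2\le Cn^{-2s/d}$ and $\langle\epsilon,f-\bar f\rangle_n\le Z\,\I(f)$ for all $f$.
\end{Lemma}

\begin{proof}
Let $J$ be the least integer with $2^{Jd}\ge n$. For $j<J$, let $\Pi_j$ average over the design points in each dyadic cube of side $2^{-j}$, and let $\Pi_J$ be the identity. Then $\|(\Pi_j-\Pi_{j-1})f\|_n\le C2^{-js}\I(f)$ and $\E\|\Pi_j\epsilon\|_n^2\le2^{jd}/n$. Take $Z=C\sum_{j=1}^J2^{-js}\|\Pi_j\epsilon\|_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:pen}]
Write $e=\hat f-f^0$, $\tau_n=(n^s\lambda)^{-1}=\lambda M_\lambda$ and $r=\tau_n^{2/(2s+1)}$. By Condition \ref{C:tuning},
\[
M_\lambda n^{-s}=\tau_n^2=r^{2s+1},\qquad r\to0,\qquad nr^2\to\infty .
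\]

\emph{Seminorm and trade-off.} Comparing $\hat f$ with $f^0$ in \eqref{eq:est} gives
\[
\tau^2(\hat f)\le2|\bar\epsilon|\,\tau(\hat f)+2Z\big\{\tau(\hat f)/\lambda+\I(f^0)\big\}+\lambda^2\I^2(f^0).
\]
By Lemmas \ref{L:chain} and \ref{L:conc}, with probability tending to one we have $Z\le Cn^{-s}=C\lambda\tau_n$ and $|\bar\epsilon|\le\tau_n$. Then $\tau(\hat f)\le C\tau_n$, so that $\I(\hat f)\le CM_\lambda$ and $\|e\|_n\to0$.

Next apply \eqref{eq:foc} to $g_i=\mathrm{sign}(\epsilon_i)$, for which $\I(g)\le2n^s$. This gives
\[
\frac1n\sum_i|\epsilon_i|-\|e\|_n\le2\I(\hat f)/M_\lambda .
\]
The left side tends in probability to $\sqrt{2/\pi}>2/3$. Hence the event
\[
\Omega:=\{M_\lambda/3\le\I(\hat f)\le CM_\lambda,\ \tau(\hat f)\le C\tau_n\}
\]
has probability tending to one. As $\tau(\hat f)\ge\lambda\I(\hat f)$, the first two claims follow.

\emph{Upper bound for the error.} The map $Y\mapsto\hat f$ is a proximal map, so $\|e\|_n$ is an $n^{-1/2}$-Lipschitz function of $\epsilon$, as observed by van de Geer and Wainwright (2017). By Lemma \ref{L:conc}, it suffices to show that the median of $\|e\|_n$ is of order $r$. By \eqref{eq:RM} with $K=\lceil nr^2\rceil$, we have $R_{CM_\lambda}\le Cr$. Theorem \ref{Th:minimax} and Markov's inequality, used on $\Omega$, bound the median by $Cr$.

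\emph{Lower bound for the error.} Fix an integer $J\ge2$ and $\delta\in(0,1)$. The constants below depend on neither, and $n$ is large. Let $L=\lceil r^{-2}/J\rceil$ and $N=JL$, so that $r^{-2}\le N\le2r^{-2}$. Cut the indices into $K=\lfloor n/L\rfloor$ blocks $Q_k$ of length $L$, the last one absorbing the remainder. Let $\Pi$ denote averaging over blocks. For $1\le l<\lfloor n/N\rfloor$, let $\phi_l$ take the value $r\min\{j,N-j\}/(6N)$ at the index $(l-1)N+j$, $1\le j\le N$, and vanish elsewhere. Put
\[
\phi:=\sum_l\mathrm{sign}\big(\langle\epsilon,\Pi\phi_l\rangle\big)\,\phi_l .
\]
We have $|\phi(x_i)-\phi(x_j)|\le(r/6)\min\{1,|i-j|/N\}$, so $\I(\phi)\le(r/6)(n/N)^s\le M_\lambda/6$. The variables $\langle\epsilon,\Pi\phi_l\rangle$ are independent, centered and Gaussian. Their common standard deviation is at least $N^{-1/2}\sum_i\phi_l(x_i)\ge cr\sqrt N$.

Let $H_k$ be the smallest number such that $|\sum_{i\in A}\epsilon_i|\le H_k(L|A|)^{1/4}$ for all intervals $A\subset Q_k$. Lemma \ref{L:BM} gives $\E H_k^8\le C$. For a sequence indexed by the blocks, write $|o|_q=(K^{-1}\sum_ko_k^q)^{1/q}$. By the law of large numbers and Markov's inequality, with probability at least $2/3$ the event $\Omega$ holds together with
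\begin{equation}\label{eq:good}
\langle\epsilon,\Pi\phi\rangle_n\ge c_0r^2,\qquad\|\Pi\epsilon\|_n\le2\sqrt J\,r,\qquad|H|_8\le C,
\end{equation}
where $c_0>0$ is a universal constant. Suppose that in addition $\|e\|_n\le\delta r$. We derive a contradiction for suitable $J$ and $\delta$.

Let $o_k$ and $o_k'$ be the oscillations of $e-\phi$ and of $e$ on $Q_k$. Then $o_k\le o_k'+r/J$ and $o_k'\le CM_\lambda(N/n)^s\le Cr$. Let $\ell=\lceil\delta L\rceil$. Comparing $e_i$ with the average of $e$ over $\ell$ consecutive indices of $Q_k$ that include $i$, we get
\[
\max_{i\in Q_k}|e_i|\le\Big(\frac1\ell\sum_{i\in Q_k}e_i^2\Big)^{1/2}+CM_\lambda(\ell/n)^s .
\]
Therefore $|o'|_2\le C(\delta^{1/2}+\delta^s)r$. Together with $o_k'\le Cr$, this gives
\[
|o|_8\le Cr(\delta^{s/4}+1/J).
\]

On $\Omega$ we have $\I(f^0+\phi)\le\I(\hat f)$. Apply Lemma \ref{L:step} with $M=\I(\hat f)$, $g=f^0+\phi$, $u=\Pi(e-\phi)$ and $\beta_i=o_k$ on $Q_k$. After rearranging,
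\[
\langle\epsilon,\Pi\phi\rangle_n\le\|e\|_n\big(\|\Pi\epsilon\|_n+\|u+w\|_n\big)+\langle\epsilon,w\rangle_n ,
\]
where $\|u+w\|_n\le Cr$. Let $w$ have $m_k$ pieces in $Q_k$, so that $\sum_km_k\le17K$. Two applications of H\"older's inequality give
\[
\langle\epsilon,w\rangle_n\le\frac{C\sqrt L}{n}\sum_ko_kH_km_k^{3/4}\le CL^{-1/2}|o|_8|H|_8 .
\]
Since $L^{-1/2}\le\sqrt J\,r$, we conclude from \eqref{eq:good} that
\[
c_0\le C\big(J^{-1/2}+J^{1/2}\delta^{s/4}\big).
\]
This is false if we choose first $J$ large and then $\delta$ small. For this choice, the median of $\|e\|_n$ is at least $\delta r$.
\end{proof}

\subsection{Proof of Theorem \ref{Th:dim}}

The idea is that an oscillating signal can be produced from pure noise by moving the design points slightly, while the responses change only to second order.

\begin{Lemma}\label{L:couple}
Let $k\ge1$ be an integer, $0<b\le1$, and $f^*(x)=b\cos(2\pi kx^{(1)})$, where $x^{(1)}$ is the first coordinate. Let $x$ be uniform on $[0,1]^d$, let $\epsilon$ be an independent standard Gaussian variable, and put $\eta=1+|\epsilon|$. There are functions $(x^\pm,Y^\pm)$ of $(x,\epsilon)$, distributed as $(x,\epsilon\mp f^*(x))$, such that
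\[
|Y^\pm-\epsilon|\le b^2\eta,\qquad|x^\pm-x|\le b\eta/k,\qquad|x^++x^--2x|\le b^2\eta^2/k .
\]
\end{Lemma}

\begin{proof}
Only the first coordinate will move, so we may take $d=1$. Let $F(x)=b\sin(2\pi kx)/(2\pi k)$, so that $F'=f^*$. Run the flow
\[
\dot x=yF(x),\qquad\dot y=F'(x)
\]
from $(x,\epsilon)$. It leaves $[0,1]\times\mathbb R$ invariant, since $F(0)=F(1)=0$. It preserves the law of $(x,\epsilon)$, since the field $e^{-y^2/2}(yF(x),F'(x))$ has zero divergence. Put $x^\pm=x(\pm1)$ and $Y^\pm=y(\pm1)\mp F'(x^\pm)$. These have the required laws.

For $|t|\le1$ we have $|y(t)|\le\eta$, $|\dot x|\le\eta\|F\|_\infty$ and $\ddot x=(1+y^2)FF'$. This gives the last two bounds. Finally,
\[
|Y^\pm-\epsilon|=\Big|\int_0^{\pm1}\{F'(x(t))-F'(x^\pm)\}\,\mathrm dt\Big|\le\eta\|F\|_\infty\|F''\|_\infty=b^2\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:dim}]
Write $a=n^{-s/d}$ and $X=(x_1,\dots,x_n)$. Let $\nu_i$ be the Euclidean distance from $x_i$ to the nearest other design point. A union bound gives
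\begin{equation}\label{eq:nn}
\mathbb P(n^{1/d}\nu_i\le y)\le Cy^d .
\end{equation}
Define
\[
G(X,Y):=\max_f\big\{2\langle Y,f\rangle_n-\|f\|_n^2-\lambda^2\I^2(f)\big\}.
\]
The maximizer is $\hat f$, and $G$ is convex and even in $Y$. Let $h$ be the estimator when $f^0=0$, and let $\Delta^2=\E\|h\|_n^2$. By \eqref{eq:foc},
\[
G(X,\epsilon)=\|h\|_n^2+\lambda^2\I^2(h)=\langle\epsilon,h\rangle_n .
\]

\emph{The risk at zero.} The last identity gives $\E G(X,\epsilon)\le\Delta$. For $y>0$, the vector with entries $y\,\mathrm{sign}(\epsilon_i)\min\{\nu_i^s,a\}$ has seminorm at most $2y$. By \eqref{eq:nn}, inserting it into $G$ gives $\Delta\ge2cya-y^2(a^2+4\lambda^2)$. Optimizing over $y$ yields $\Delta\ge ct^2$.

Let $\delta>0$ be a small constant, chosen below. If $\Delta>\delta$, the first bound of the theorem holds with $f^0=0$. We may thus assume $\Delta\le\delta$. For small $\delta$ this forces $t=a/\lambda<1$.

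\emph{A dual bound.} Let $p$ be an optimal plan from Lemma \ref{L:KR} for the residual $\epsilon-h$, and put $W=n^{-1}\sum p_{ij}|x_i-x_j|^s$. By \eqref{eq:foc}, $W\le\lambda^2\I(h)$. The residual has mean zero, so $\lambda^2\I^2(h)\le\langle\epsilon,h-\bar h\rangle_n$. With $Z$ from Lemma \ref{L:chain}, it follows that
\[
W\le Z,\qquad G(X,\epsilon)\ge\|h\|_n^2+W^2/\lambda^2 .
\]

Take $k=\lceil n^{1/d}t/\delta\rceil$ and $b=\delta k^{-s}$. Apply Lemma \ref{L:couple} to each observation, and let $W_\pm=n^{-1}\sum p_{ij}|x_i^\pm-x_j^\pm|^s$. For the seminorm $\I_\pm$ of the design $X^\pm$, we have $\langle\epsilon-h,f\rangle_n\le W_\pm\I_\pm(f)$ for all $f$. Hence
\[
G(X^\pm,Y^\pm)\le\|h+Y^\pm-\epsilon\|_n^2+W_\pm^2/\lambda^2 .
\]
The function $\gamma(y)=\E G(X,\epsilon+yf^*)$ is convex and even, and these bounds give
\begin{equation}\label{eq:gamma}
\gamma(1)-\gamma(0)\le C(\Delta b^2+b^4)+\frac{\E(W_+^2+W_-^2-2W^2)}{2\lambda^2}.
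\end{equation}

\emph{The change in transport cost.} For vectors $z\ne0$ and $D$, concavity gives
\[
\big||z+D|^s-|z|^s\big|\le|z|^{s-1}|D|,\qquad
|z+D|^s-|z|^s\le\tfrac s2|z|^{s-2}\big(2\langle z,D\rangle+|D|^2\big).
\]
We use these with $z=x_i-x_j$ and $z+D=x_i^\pm-x_j^\pm$, adding the second inequality over the two signs. We have $|z|\ge\max\{\nu_i,\nu_j\}$, and the mass of $p$ at the index $i$ is $|\epsilon_i-h_i|$. Moreover $\|\epsilon-h\|_n\le\|\epsilon\|_n$. Put $\theta=n^{1/d}/k$ and
\[
U^2=\|\epsilon\|_n^2\cdot\frac1n\sum_i\eta_i^4\big\{1+(n^{1/d}\nu_i)^{s-2}\big\}^2 .
\]
Lemma \ref{L:couple} and the Cauchy--Schwarz inequality yield
\[
|W_\pm-W|\le CUab\theta,\qquad W_++W_--2W\le CUab^2(\theta+\theta^2).
\]
Since $d>4-2s$, \eqref{eq:nn} shows that $\E U^2\le C$. Also $\E W^2\le Ca^2$ and $\theta\le\delta/t$. Writing $W_\pm^2-W^2=2W(W_\pm-W)+(W_\pm-W)^2$ in \eqref{eq:gamma}, we obtain
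\[
\gamma(1)-\gamma(0)\le Cb^2\big\{\Delta+b^2+t^2(\theta+\theta^2)\big\}\le C\delta b^2 .
\]

\emph{The bias.} Take $f^0=f^*/2$. Its H\"older constant is at most $\pi bk^s=\pi\delta\le1$, and $\E\|f^0\|_n^2=b^2/8$. Inserting its estimator $\hat f$ into the definition of $G(X,\epsilon+f^*)$ gives
\[
2\E\langle f^0,\hat f\rangle_n\le\gamma(1)-\gamma(1/2)\le\gamma(1)-\gamma(0)\le C\delta b^2 .
\]
For $\delta$ small enough, $\E\langle f^0,f^0-\hat f\rangle_n\ge b^2/16$, and so $\E\|\hat f-f^0\|_n^2\ge b^2/32$. Since $b\ge c(1+n^{1/d}t)^{-s}$ and $\Delta\ge ct^2$, the first bound of the theorem follows. For the second, distinguish whether $t^{2+s}$ is larger or smaller than $n^{-s/d}$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 113--150.

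Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2340--2381.

Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.

Green, A., Balakrishnan, S. and Tibshirani, R. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. \emph{AISTATS}.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47.

Holroyd, A., Janson, S. and W\"astlund, J. (2022). Minimal matchings of point processes. \emph{Probab. Theory Related Fields} 184.

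Kalmanson, K. (1975). Edgeconvex circuits and the traveling salesman problem. \emph{Canad. J. Math.} 27, 1000--1010.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann. Statist.} 52.

Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. \emph{NeurIPS}.

L\'epingle, D. (1976). La variation d'ordre $p$ des semi-martingales. \emph{Z. Wahrsch. Verw. Gebiete} 36, 295--316.

McCann, R. (1999). Exact solutions to the transportation problem on the line. \emph{Proc. R. Soc. Lond. A} 455, 1341--1380.

Muro, A. and van de Geer, S. (2015). Concentration behavior of the penalized least squares estimator. arXiv preprint.

Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

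Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}. Springer.

\emph{Risk and bias of least squares in convex and Lipschitz regression} (2026). arXiv:2612.35456.

van de Geer, S. and Wainwright, M. (2017). On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A} 79, 159--200.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

von Luxburg, U. and Bousquet, O. (2004). Distance-based classification with Lipschitz functions. \emph{J. Mach. Learn. Res.} 5, 669--695.
\par}

\appendix
\section{Appendix}

\begin{Lemma}[Kantorovich--Rubinstein duality; see Villani, 2003]\label{L:KR}
Let $r\in\mathbb R^n$ satisfy $\sum_ir_i=0$. Then
\[
\max_{\I(f)\le1}\langle r,f\rangle=\min_p\sum_{i,j}p_{ij}\rho_{ij},
\]
where $p$ ranges over the nonnegative matrices with row sums $\max\{r_i,0\}$ and column sums $\max\{-r_j,0\}$. A minimizer is called an optimal plan.
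\end{Lemma}

\begin{Lemma}[Gaussian concentration; see Boucheron et al., 2013]\label{L:conc}
Let $Z$ be an $L$-Lipschitz function of a standard Gaussian vector, and let $m$ be its mean or its median. Then $\mathbb P(|Z-m|>y)\le2e^{-y^2/(2L^2)}$ for all $y>0$.
\end{Lemma}

\begin{Lemma}[Hyperrectangles; see Donoho et al., 1990]\label{L:box}
Let $\phi_1,\dots,\phi_m$ be orthogonal vectors of Euclidean norm at least $1/2$. Under standard Gaussian errors, the minimax risk for the loss $\|\cdot\|^2$ over $\{\sum_l\theta_l\phi_l:|\theta_l|\le1\}$ is at least $cm$, for a universal constant $c>0$.
\end{Lemma}

\begin{Lemma}[Kolmogorov's criterion; see Revuz and Yor, 1999]\label{L:BM}
For a standard Brownian motion $B$, the variable $\sup_{0\le y<z\le2}|B_z-B_y|/(z-y)^{1/4}$ has finite moments of all orders.
\end{Lemma}

\end{document}
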